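\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The Price of the Isotropy:\\ How Many Latents Does an Additive Equivariant Neural Field Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an Equivariant Neural Field with poses in $G/H$, each latent sees the input only up to an $H$-orbit. We ask how many latents make up for this when their contributions are summed. For every compact connected Lie group $G$, closed subgroup $H$ and compact connected input manifold, we determine the order of the worst-case $L^2$ error of $N$ latents on signals of Sobolev smoothness $s$. It stays bounded below, or vanishes for a finite $N$, or is of order $N^{-s/\kappa}$ for an integer $\kappa$ given by a finite formula. Uniformly random poses attain this order. For ridge, radial and zonal functions, the corresponding exponent is the number of variables that one term ignores. We show that this rule can fail by an arbitrarily large factor, and we give a condition under which it holds. We also find the universality threshold and the exact order for $SE(n)$ with affine Stiefel poses and any number of input points.
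\end{abstract}

\section{Introduction}

A model that respects a symmetry still leaves its designer a choice of how much geometry each latent variable should carry. A latent can be a position, a position with a direction, or a complete frame. A smaller pose is cheaper, but it locates the input less precisely.

Formally, let $G$ act on an input space $X$ and transitively on a pose space $M=G/H$ with base point $p_0$. The \emph{generalized reduction to the isotropy} of Garc\'ia-Castellanos et al.~\cite{source} identifies the joint invariants on $X\times M$ with the functions $\phi(\rho(p)\cdot x)$, where $\phi$ is $H$-invariant and $\rho(p)\cdot p=p_0$. This makes every homogeneous space available as a conditioning space for \emph{Equivariant Neural Fields (ENFs)}, which encode a signal by a cloud of $N$ poses with attached context vectors \cite{wessels,enes}. A comparison of conditioning spaces is left in \cite{source} to future experiments.

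The reduction loses no invariant of the pair $(x,p)$. As a function of $x$, however, such an invariant is constant along the orbits of the stabilizer of $p$, while a typical signal is not. Several latents therefore have to cooperate. \emph{How many are needed for a given accuracy, and how does this number depend on $H$?}

In this work, we answer this question for fields that sum the contributions of their latents. Sharp answers were known for special families, namely sums of ridge, radial, zonal and multivariate ridge functions \cite{maiorov99,maiorov03,lin,geuchen}. In each of them the error is of order $N^{-s/\delta}$, where $\delta$ is the number of variables that one term ignores. We find the order for all compact connected groups and all pose spaces. It is governed by the least favorable irreducible representation, and it can be far worse than $N^{-s/\delta}$. Earlier work is discussed in Appendix~\ref{app:related}.

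We then treat the Euclidean and spherical settings of \cite{source} in all dimensions. For rigid motions of $\RR^3$, for example, position-only latents are not universal for signals of two or more points. Adding one direction to each pose gives the order $N^{-s}$ for any number of points.

\section{Main Result}\label{sec:main}

The background results that we use are collected in Appendix~\ref{app:prelim}.

\medskip\noindent\textbf{Problem Formulation.}\hspace{5pt}
Let $G$ be a compact connected Lie group acting isometrically on a compact connected Riemannian manifold $X$ without boundary. Let $M=G/H$ with $H$ closed. An \emph{additive field} with $N$ latents is a function
\begin{equation}\label{eq:field}
x\longmapsto\sum_{i=1}^N\phi_i\bigl(\rho(p_i)\cdot x\bigr),\qquad p_i\in M,\quad \phi_i\in L^2_{\mathrm{loc}}(X)\ \text{$H$-invariant}.
\end{equation}
Equivalently, the $i$-th term is any function invariant under $G_{p_i}:=\mathrm{Stab}_G(p_i)$. We write $\cA_N$ for the set of these fields. Free profiles $\phi_i$ model a shared network $\phi(\,\cdot\,,\mathbf c_i)$ of unlimited capacity, so the number of latents is the only resource. We call $M$ \emph{universal} for $X$ if $\bigcup_N\cA_N$ is dense in $L^2(X)$.

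Fix $s>0$. Let $\norm{\cdot}$ be the $L^2$ norm and $\norm{\cdot}_s$ the $L^2$-Sobolev norm of order $s$. We want the order of
\[
E_N:=\sup_{\norm f_s\le1}\ \inf_{F\in\cA_N}\norm{f-F}.
\]
Let $\delta$ be the largest dimension of an $H$-orbit in $X$, so that $\dim X/H=\dim X-\delta$. Functions are complex-valued; using real functions changes only constants. The constants in $\lesssim$ and $\asymp$ depend on the spaces and on $s$.

\medskip\noindent\textbf{Approach Overview.}\hspace{5pt}
We attach a cost to each irreducible representation in $L^2(X)$. Random poses remove a component of the signal at a speed inversely proportional to its cost. We show that the largest cost up to frequency $R$ grows as an integer power of $R$. A count of sign patterns then shows that optimized poses do no better.

\subsection{The Cost of a Frequency}

Let $V_\lambda$ be the irreducible representation with highest weight $\lambda$. For a closed subgroup $L$, put $\Lambda_L:=\{\lambda\mid V_\lambda^L\ne0\}$. This is a finitely generated monoid. If $K$ is the principal isotropy group of $G$ on $X$, then $\Lambda_K$ lists the representations that occur in $L^2(X)$. We define the \emph{cost}
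\[
N_\lambda:=\dim V_\lambda/\dim V_\lambda^H\in[1,\infty].
\]
Let $f^\lambda$ be the $\lambda$-isotypic component of $f$. Let $P_p$ denote averaging over $G_p$, which is the orthogonal projection onto the functions that a latent at $p$ can express.

\begin{lemma}[Random Poses]\label{lem:random}
Let $p_1,\dots,p_N$ be independent and uniform on $M$. Put $r_0=f$ and $r_i=r_{i-1}-P_{p_i}r_{i-1}$. Then $f-r_N\in\cA_N$, and
\[
\EE\norm{r_N}^2=\sum_{\lambda\in\Lambda_K}(1-1/N_\lambda)^N\norm{f^\lambda}^2 .
\]
\end{lemma}
\begin{proof}
Each $P_p$ preserves every closed invariant subspace. On $V_\lambda$, the operator $\EE P_p$ commutes with $G$ and has trace $\dim V_\lambda^H$. By Schur's lemma it equals $1/N_\lambda$. Hence $\EE\norm{v-P_pv}^2=(1-1/N_\lambda)\norm v^2$ for every $\lambda$-isotypic $v$. Apply this conditionally at each step.
\end{proof}

The next lemma controls all costs at once, including those of weights near the boundary of $\Lambda_K$.

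\begin{lemma}[Growth of the Cost]\label{lem:growth}
Suppose that $\Lambda_K\subseteq\Lambda_H$, and let $\gamma_1,\dots,\gamma_r$ generate $\Lambda_K$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For each $\gamma\in\Lambda_K$ there is an integer $\kappa(\gamma)\ge0$ such that $N_{n\gamma}\asymp n^{\kappa(\gamma)}$ as $n\to\infty$.
\item We have $N_\lambda\lesssim(1+|\lambda|)^\kappa$ uniformly in $\lambda\in\Lambda_K$, where
\begin{equation}\label{eq:kappa}
\kappa:=\max_{J\subseteq\{1,\dots,r\}}\kappa\Bigl(\sum_{j\in J}\gamma_j\Bigr).
\end{equation}
In particular, $\kappa=\max_{\gamma\in\Lambda_K}\kappa(\gamma)$.
\item We have $\kappa(\gamma_1+\dots+\gamma_r)=\delta$. In particular, $\kappa\ge\delta$.
\end{enumerate}
\end{lemma}
\noindent\textit{Proof.} See Appendix~\ref{app:growth}.

\subsection{The Price of the Isotropy}

\begin{theorem}[Exact Order]\label{thm:main}
Exactly one of the following holds.
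\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\Lambda_K\not\subseteq\Lambda_H$. Then $M$ is not universal for $X$, and $\inf_NE_N>0$.
\item $\Lambda_K\subseteq\Lambda_H$ and $\delta=0$. Then $E_{N_*}=0$ for some finite $N_*$. In fact, for almost every choice of $N_*$ poses, the fields with these poses are dense in $L^2(X)$.
\item $\Lambda_K\subseteq\Lambda_H$ and $\delta\ge1$. Then, with $\kappa$ as in \eqref{eq:kappa},
\[
\boxed{E_N\asymp N^{-s/\kappa}.}
\]
The procedure of Lemma~\ref{lem:random} attains this order in root mean square.
\end{enumerate}
\end{theorem}
\noindent\textit{Proof.} See Appendix~\ref{app:main}.

\begin{tcolorbox}[title=Intuition for the exponent]
A signal has about $R^{\dim X}$ degrees of freedom up to frequency $R$, and one latent supplies about $R^{\dim X-\delta}$. This suggests that $R^\delta$ latents resolve frequency $R$. But moving a pose never mixes isotypic components, so a surplus in one component cannot cover a deficit in another. The count $R^\delta$ is the cost in the middle of $\Lambda_K$. The worst signal pays the largest cost, $R^\kappa$, which may occur on the boundary.
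\end{tcolorbox}

\begin{remark}
Zonal functions are the case $X=M=S^{n-1}$, where $\kappa=\delta=n-2$. Unlike the constructions in \cite{maiorov99,geuchen}, our upper bound does not reproduce low frequencies exactly. The general bound of Jezernik and \v Spenko \cite{js} for exact reproduction loses a logarithm, which Lemma~\ref{lem:random} avoids.
\end{remark}

\subsection{Properties of the Exponent}

\subsubsection{When Counting Variables Is Correct}

\begin{theorem}\label{thm:count}
Suppose that
\begin{enumerate}[label=(S\arabic*),itemsep=0pt]
\item if $\lambda,\mu\in\Lambda_H$ and $\lambda-\mu$ is dominant, then $\lambda-\mu\in\Lambda_H$;
\item the normalizer of $H$ in $G$ fixes no nonzero vector in the Lie algebra $\mathfrak h$ of $H$.
\end{enumerate}
Then $\kappa=\delta$ for every $X$ for which $M$ is universal.
\end{theorem}
\noindent\textit{Proof.} See Appendix~\ref{app:count}.

\subsubsection{When It Fails}

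Neither hypothesis can be dropped. In both examples below, $\delta$ is bounded and $\kappa$ is not.

\begin{example}[Relative orientations]
Let $G=SO(3)^k$ with $k\ge3$, let $H$ be the diagonal subgroup, and let $X=M$. Then $K=H$, so $M$ is universal for $X$, and (S2) holds. The group $H$ acts on $X\cong SO(3)^{k-1}$ by simultaneous conjugation, so $\delta=3$. Take the weight with spins $\gamma=(k-1,1,\dots,1)$. The top spin occurs once in a tensor product, so $\dim V_{n\gamma}^H=1$, while $\dim V_{n\gamma}\asymp n^k$. No ray has larger dimension growth. Hence $\kappa=k$, and $E_N\asymp N^{-s/k}$, although each latent ignores only three variables.
\end{example}

\begin{example}[A pose space that is universal for every input]
Let $G=SU(2a+3)$ with $a\ge1$, and let
\[
H=\{\mathrm{diag}(\zeta^{-a}B,\ \zeta^2I_a,\ I_{a+1})\mid B\in SU(2),\ |\zeta|=1\}\subset SU(a+2).
\]
By interlacing, the representation of $U(2a+3)$ with highest weight $\lambda$ contains the character $\det^{\lambda_{a+2}}$ of $U(a+2)$. Thus $\Lambda_H$ contains all dominant weights, (S1) holds, and $M$ is universal for every $X$. Take for $X$ the unit sphere of $\CC^{2a+3}$. The holomorphic forms of degree $n$ make up a representation $V_{n\gamma}$ of dimension $\asymp n^{2a+2}$. An $SU(2)$-invariant form does not involve the first two coordinates, and an $H$-invariant one then involves only the last $a+1$. Hence $\dim V_{n\gamma}^H\asymp n^a$ and $\kappa\ge a+2$, whereas $\delta\le\dim H=4$.
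\end{example}

\section{Use Case: Spherical and Euclidean Pose Spaces}

We now consider signals of $m$ points, with poses that carry $k$ orthonormal vectors. Let $\mathrm{St}_{k,n}=SO(n)/SO(n-k)$ be the Stiefel manifold. The generic orbit of $SO(a)$ in $(\RR^a)^m$ has dimension
\[
\delta(a,m):=\binom a2-\binom{\max(a-m,0)}2 .
\]

\begin{corollary}[Spherical Inputs]\label{cor:sphere}
Let $G=SO(n)$, $X=(S^{n-1})^m$ and $M=\mathrm{St}_{k,n}$, where $m\ge1$ and $1\le k\le n-2$. Then $M$ is universal if and only if $k\ge\min(m,\lfloor n/2\rfloor)$. In that case $\kappa=\delta(n-k,m)$.
\end{corollary}
\begin{proof}
Dominant weights of $SO(n)$ have $\lfloor n/2\rfloor$ entries. By interlacing, $\Lambda_{SO(n-k)}$ consists of those whose entries after the $k$-th vanish. This gives (S1). It also gives the threshold, since $K=SO(n-m)$, read as trivial for $m\ge n-1$. The normalizer acts on $\mathfrak{so}(n-k)$ through $O(n-k)$, which gives (S2). Apply Theorem~\ref{thm:count}.
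\end{proof}

The group $SE(n)$ is not compact and needs a separate argument. Let $X=(\RR^n)^m$, and fix a bounded nonempty open set $\Omega\subset X$. We keep definition \eqref{eq:field}. Errors and density now refer to $L^2(\Omega)$, and $\norm\cdot_s$ is the Sobolev norm on $X$.

\begin{theorem}[Euclidean Inputs]\label{thm:euclid}
Let $G=SE(n)$ and $M=\RR^n\times\mathrm{St}_{k,n}=SE(n)/SO(n-k)$, where $m\ge1$ and $0\le k\le n-2$. Then $M$ is universal if and only if
\begin{equation}\label{eq:threshold}
k\ge\min\bigl(m-1,\lfloor(n-1)/2\rfloor\bigr).
\end{equation}
In that case $E_N\asymp N^{-s/\delta(n-k,m)}$.
\end{theorem}
\noindent\textit{Proof.} See Appendix~\ref{app:euclid}.

\medskip
About half a frame is thus enough for any number of points. The case $m=1$, $k=0$ recovers Maiorov's order $N^{-s/(n-1)}$ for radial functions \cite{maiorov03}. Travel-time fields have $m=2$. The following table covers every example of \cite{source} with connected $G$, apart from $M=G$, where one latent suffices.

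\begin{center}
\begin{tabular}{llll}
\toprule
Input space & Group & Pose space & Order of $E_N$\\
\midrule
$\RR^2\times\RR^2$ & $SE(2)$ & $\RR^2$ & $N^{-s}$\\
$\RR^3\times\RR^3$ & $SE(3)$ & $\RR^3$ & $1$ (not universal)\\
$\RR^3\times\RR^3$ & $SE(3)$ & $\RR^3\times S^2$ & $N^{-s}$\\
$S^2\times S^2$ & $SO(3)$ & $S^2$ & $N^{-s}$\\
\bottomrule
\end{tabular}
\end{center}

The obstruction in the second row is explicit. Every additive field $F$ with position-only latents satisfies
\[
(x_1-x_2)\cdot(\nabla_{x_1}\times\nabla_{x_2})F=0,
\]
even though each latent is given a separating set of invariants.

\section{Discussion and Future Work}

For additive fields on compact spaces, the effect of the pose space on the approximation order comes down to one inclusion, $\Lambda_K\subseteq\Lambda_H$, and one integer, $\kappa$. The dimension of the reduced space $X/H$ gives only a lower bound for $\kappa$. In the worst case over signals, optimizing the poses gains at most a constant factor over sampling them.

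The results have limits. The upper bounds carry over to any architecture that contains the additive fields. The lower bounds do not cover softmax normalization or a nonlinear head after the sum, both of which are used in \cite{enes}. We have not treated disconnected groups such as $E(n)$, and our Euclidean upper bound uses poses far from $\Omega$.

Finally, Theorem~\ref{thm:main}(iii) bounds the expected error for each signal. One could ask for a single set of poses that serves all signals. By Lemma~\ref{lem:growth} and \cite[Theorem~3.2 and Remark~3.3]{js}, almost every choice of $O(R^\kappa\log R)$ poses reproduces all frequencies up to $R$. We do not know whether this logarithm can always be removed.

\appendix

\section{Related Work}\label{app:related}

The closest results concern sums of functions of fewer variables. Maiorov found the order $N^{-s/(d-1)}$ for ridge and radial functions on $\RR^d$ \cite{maiorov99,maiorov03}, and Lin, Cao and Xu treated the sphere \cite{lin}. Geuchen et al.\ obtained $N^{-s/(d-\ell)}$ for functions of $\ell$ linear forms \cite{geuchen}. They cover a range of $L^p$ norms, whereas we work in $L^2$ with general group actions. Our lower bounds use Maiorov's method of counting sign patterns. In equivariant learning, Siegel et al.\ \cite{siegel} give rates for symmetric targets in terms of the number of weights. Here the target has no symmetry, and the resource is the number of poses.

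The iteration in Lemma~\ref{lem:random} is the randomized Kaczmarz method \cite{sv} in its subspace form \cite{cp}, and the identity for $\EE P_p$ is classical. Jezernik and \v Spenko \cite{js} use that identity to show that $\lceil(\dim V/\dim W)\ln\dim V\rceil$ translates of a subspace $W$ span an irreducible representation $V$. For the fixed space of a finite subgroup, the proof of Theorem~\ref{thm:main}(ii) replaces this by a constant. That proof lets translates collide, a device used to first order in \cite{ingrosso}.

The density criterion $\Lambda_K\subseteq\Lambda_H$ follows directly from the Peter--Weyl theorem. The polynomial growth of multiplicities along a ray, which is Lemma~\ref{lem:growth}(a), is also known, as is the drop of its degree on the boundary of the weight cone \cite{ms,bv}. We claim no novelty for these facts.

\section{Mathematical Preliminaries}\label{app:prelim}

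\paragraph{The Cartan algebra \cite{gw,timashev}.}
The sum $A=\bigoplus_\lambda V_\lambda$ is a finitely generated commutative domain with $V_\lambda V_\mu=V_{\lambda+\mu}$, on which $G$ acts by automorphisms. For closed $L\subseteq G$, the algebras $A^L$ and $\bigoplus_nV_{n\gamma}^L$ are finitely generated by Hilbert's theorem. Hence $\Lambda_L$ is a finitely generated monoid. Multiplying by a nonzero invariant gives
\begin{equation}\label{eq:mono}
\dim V_{\lambda+\mu}^L\ge\dim V_\lambda^L\qquad(\mu\in\Lambda_L).
\end{equation}
Weyl's formula gives $\dim V_\lambda\asymp\prod_{\alpha>0}(1+\langle\lambda,\alpha\rangle)$, with the product over positive roots.

\paragraph{Flag varieties \cite{timashev}.}
The flag variety $\cF_\gamma$ of a dominant weight $\gamma$ has complex dimension $b(\gamma):=\#\{\alpha>0\mid\langle\gamma,\alpha\rangle>0\}$. Every line bundle on it has a $G$-equivariant power. By the Borel--Weil theorem, the nonzero spaces of sections of equivariant line bundles are the $V_\mu$ with $\mu$ orthogonal to every root orthogonal to $\gamma$. Sections multiply as in $A$. By Rosenlicht's theorem, the transcendence degree of $\CC(\cF_\gamma)^H$ is the smallest codimension of an orbit of the complexification $H_\CC$.

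\paragraph{Compact $G$-manifolds \cite{bredon}.}
The principal orbits fill an open set of full measure. This set is covered by invariant open sets $G/K\times B$, where $B$ is a ball with trivial action. The multiplicity of $V_\lambda$ in $L^2(G/K)$ is $\dim V_\lambda^K$, so $V_\lambda$ occurs in $L^2(X)$ exactly when $\lambda\in\Lambda_K$. The Casimir operator has order two and eigenvalue $\asymp|\lambda|^2$ on $V_\lambda$. This gives, for even $s$ directly and for all $s$ by interpolation,
\begin{equation}\label{eq:sobolev}
\sum_\lambda(1+|\lambda|)^{2s}\norm{f^\lambda}^2\lesssim\norm f_s^2 .
\end{equation}

We also use the following four results.

\begin{enumerate}[label=(F\arabic*),itemsep=2pt]
\item \emph{Invariant Weyl law} \cite{bh,donnelly}. Let a compact Lie group $L$ act isometrically on a closed connected Riemannian manifold $Y$. The $L$-invariant Laplace eigenfunctions with eigenvalue at most $R^2$ span a space of dimension $\asymp R^{\dim Y/L}$.
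\item \emph{Warren's bound} \cite{warren}. A list of $v$ real polynomials of degree at most $\ell$ in $q\le v$ variables takes at most $(4e\ell v/q)^q$ sign patterns in $\{\pm1\}^v$.
\item \emph{Smooth invariants} \cite{schwarz}. Let a compact Lie group act linearly on $\RR^d$, and let $\theta$ be a finite list of generators of its polynomial invariants. Every smooth invariant has the form $w\circ\theta$ with $w$ smooth.
\item \emph{Ridge polynomials} \cite{petrushev}. Let $B$ be the unit ball of $\RR^n$, $n\ge2$. Let $\cP_j\subset L^2(B)$ consist of the polynomials of degree at most $j$ that are orthogonal to all lower degrees, so that $\dim\cP_j\asymp(1+j)^{n-1}$. For $u\in S^{n-1}$, let $U_{j,u}$ be the Gegenbauer polynomial $C_j^{n/2}(u\cdot x)$, scaled to norm one. Then $U_{j,u}\in\cP_j$, and for uniform $u$,
\[
\norm f^2=\dim\cP_j\cdot\EE_u|\langle f,U_{j,u}\rangle|^2\qquad(f\in\cP_j).
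\]
\end{enumerate}

\section{Proofs for Compact Groups}

\subsection{Proof of Lemma~\ref{lem:growth}}\label{app:growth}

Write $h_\lambda=\dim V_\lambda^H$. For $\gamma\in\Lambda_H$, the ratios $u/v$ with $u,v\in V_{n\gamma}^H$, $v\ne0$ and $n\ge0$ form a field $\KK_\gamma$. Let $t(\gamma)$ be its transcendence degree over $\CC$, and define
\[
\kappa(\gamma):=b(\gamma)-t(\gamma).
\]

\noindent\textbf{1) Short expansions.}
Each $\lambda\in\Lambda_K$ has an expansion $\lambda=\sum n_j\gamma_j$ with integers $n_j\ge0$ and $\sum n_j\lesssim|\lambda|$. To see this, choose expansions that minimize $\sum n_j$, and suppose that $\sum n_j/|\lambda|\to\infty$ along a sequence. The normalized coefficient vectors accumulate at a nonzero nonnegative relation among the $\gamma_j$. Such relations form a rational cone, so there is a nonzero nonnegative integer relation whose support is contained in that of the limit. Far along the subsequence it can be subtracted, contrary to minimality.

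\medskip\noindent\textbf{2) A supply of invariants.}
Let $\lambda=\sum n_j\gamma_j$, and order the generators so that $n_1\ge\dots\ge n_r$. There are finitely many orders, so constants may depend on the order. Put $\sigma_j=\gamma_1+\dots+\gamma_j$ and $t_j=t(\sigma_j)$, with $\sigma_0=0$ and $t_0=0$. Multiplying numerator and denominator by an invariant shows that $\KK_{\sigma_{j-1}}\subseteq\KK_{\sigma_j}$.

Choose algebraically independent $z_1,\dots,z_{t_r}$ with $z_l\in\KK_{\sigma_{j(l)}}$, where $j(l)$ is defined by $t_{j(l)-1}<l\le t_{j(l)}$. Write $z_l=u_l/v_l$ with $u_l,v_l\in V^H_{a\sigma_{j(l)}}$ for a common integer $a\ge1$, and put $k_l=\lfloor n_{j(l)}/(at_r)\rfloor$. In the weight $\lambda-\sum_lak_l\sigma_{j(l)}$, the coefficient of $\gamma_i$ is $n_i-\sum_{j(l)\ge i}ak_l\ge0$. So there is a nonzero invariant $w$ of this weight. The products
\[
w\prod_lu_l^{i_l}v_l^{k_l-i_l},\qquad 0\le i_l\le k_l,
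\]
lie in $V_\lambda^H$. They are linearly independent because the $z_l$ are algebraically independent. Therefore
\begin{equation}\label{eq:supply}
h_\lambda\ge\prod_l(k_l+1)\gtrsim\prod_j(1+n_j)^{t_j-t_{j-1}} .
\end{equation}

\noindent\textbf{3) Proof of (a).}
We may assume $\gamma\ne0$. Step 2, applied to the single weight $\gamma$, gives $h_{n\gamma}\gtrsim n^{t(\gamma)}$. The finitely generated graded domain $\bigoplus_nV_{n\gamma}^H$ has fraction field $\KK_\gamma(v)$ for any nonzero $v\in V_\gamma^H$. Its Krull dimension is thus $t(\gamma)+1$, which gives $h_{n\gamma}\lesssim n^{t(\gamma)}$. Since $\dim V_{n\gamma}\asymp n^{b(\gamma)}$, part (a) follows.

\medskip\noindent\textbf{4) Proof of (b).}
Take a short expansion, ordered as in Step 2. For a positive root $\alpha$, we have $1+\langle\lambda,\alpha\rangle\asymp1+n_j$, where $j$ is the first index with $\langle\gamma_j,\alpha\rangle>0$. If there is no such index, the factor is $1$. Hence $\dim V_\lambda\asymp\prod_j(1+n_j)^{b(\sigma_j)-b(\sigma_{j-1})}$. With $n_{r+1}=0$, inequality \eqref{eq:supply} gives
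\[
N_\lambda\lesssim\prod_{j=1}^r(1+n_j)^{\kappa(\sigma_j)-\kappa(\sigma_{j-1})}
=\prod_{j=1}^r\Bigl(\frac{1+n_j}{1+n_{j+1}}\Bigr)^{\kappa(\sigma_j)}
\le(1+n_1)^\kappa\lesssim(1+|\lambda|)^\kappa .
\]

\noindent\textbf{5) Proof of (c).}
Let $\sigma=\sigma_r$ and $m_\lambda=\dim V_\lambda^K$. For an integer $R\ge1$, put
\[
S(R)=\sum_{|\lambda|\le R}m_\lambda,\qquad S_H(R)=\sum_{|\lambda|\le R}m_\lambda h_\lambda .
\]
The $H$-orbits of largest dimension fill an open set, which meets the principal $G$-orbits. So $\delta$ is also the largest dimension of an $H$-orbit in $G/K$. By (F1), applied to a normal metric on $G/K$, we have $S_H(R)\asymp R^{\dim G/K-\delta}$.

Let $\lambda\in\Lambda_K$ with $|\lambda|\le R$. By Step 1, $CR\sigma-\lambda\in\Lambda_K$ for a fixed integer $C$. Then \eqref{eq:mono} gives $h_\lambda\le h_{CR\sigma}$, as well as $h_{\lambda+R\sigma}\ge h_{R\sigma}$ and $m_{\lambda+R\sigma}\ge m_\lambda$. By Step 3,
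\[
S_H(R)\lesssim R^{t(\sigma)}S(R)\lesssim S_H\bigl((1+|\sigma|)R\bigr).
\]
Hence $R^{t(\sigma)}S(R)\asymp R^{\dim G/K-\delta}$. The same argument for the trivial subgroup gives $R^{b(\sigma)}S(R)\asymp R^{\dim G/K}$. Dividing, we get $\kappa(\sigma)=\delta$. \qed

\subsection{A Counting Lemma}

The following version of Maiorov's argument \cite{maiorov99} serves both of our lower bounds. It needs no bound on the coefficients of the approximant.

\begin{lemma}\label{lem:signs}
There is an absolute constant $\eta>0$ with the following property. Let $Z(y)$ be a real $D\times D'$ matrix whose entries are polynomials of degree at most $\ell$ in $y\in\RR^q$, where $D',\ell,q\ge1$. If $D'\le\eta D$ and $q\log(\ell D)\le\eta D$, then some unit vector has distance at least $\sqrt\eta$ from the range of every $Z(y)$.
\end{lemma}
\begin{proof}
Call $\epsilon\in\{\pm1\}^D$ \emph{close} if $|\epsilon-Zw|^2<\eta D$ for some $w$ and some $Z=Z(y)$. In that case $I=\{i\mid\epsilon_i(Zw)_i>0\}$ omits fewer than $\eta D$ indices, and the polyhedron $\{w\mid\epsilon_i(Zw)_i\ge1\text{ for }i\in I\}$ is nonempty. A minimal face of it is an affine space $\{w\mid(Zw)_i=\epsilon_i\text{ for }i\in J\}$, where $J\subseteq I$ indexes linearly independent rows. Choose columns $J'$ such that $Z_{JJ'}$ is invertible. The face contains $Z_{JJ'}^{-1}\epsilon_J$, extended by zeros. Thus
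\[
\epsilon_i=\operatorname{sign}\bigl(\det(Z_{JJ'})\,Z_{iJ'}\operatorname{adj}(Z_{JJ'})\,\epsilon_J\bigr)\qquad(i\in I).
\]
The expressions in parentheses are polynomials in $y$ of degree at most $2D'\ell\le\ell D$.

Each of the pairs $(I^c,\epsilon_{I^c})$ and $(J,\epsilon_J)$ has at most $(2e/\eta)^{\eta D}$ possible values, and $J'$ has at most $2^{\eta D}$. For small $\eta$ we have $D\ge1/\eta\ge4e$ and $q\le|I|$. Once these data are fixed, (F2) therefore leaves at most $(4e\ell D^2)^q\le(\ell D)^{3q}\le e^{3\eta D}$ values of $\epsilon_I$. For small $\eta$, the product of these counts is less than $2^D$. So some $\epsilon$ is not close, and we take $\epsilon/\sqrt D$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\noindent\textbf{1) Case (i).}
If $\lambda\in\Lambda_K\setminus\Lambda_H$, every $P_p$ vanishes on the $\lambda$-isotypic component. This component contains nonzero smooth functions, and it is orthogonal to every $\cA_N$.

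\medskip\noindent\textbf{2) Case (ii).}
Since $\delta=0$, the identity component of $H$ acts trivially on $X$. After dividing $G$ by the kernel of its action, we may assume that $H$ is finite. Let $\cU=\bigcup_a\cU_a$ be the enveloping algebra of $\mathfrak g_\CC$, filtered by degree. The symmetric algebra $\operatorname{gr}\cU$ is a finite module over its $H$-invariants, and these equal $\operatorname{gr}(\cU^H)$. Induction on the degree gives $\cU=\cU_a\,\cU^H$ for some $a$. For every irreducible $V$ with $V^H\ne0$, it follows that
\begin{equation}\label{eq:noether}
V=\cU\,V^H=\cU_aV^H .
\end{equation}

Choose $\xi_1,\dots,\xi_{N_*}\in\mathfrak g$ such that no nonzero polynomial of degree at most $a$ vanishes at all of them. We claim that the spaces $\exp(\tau\xi_i)V^H$ span $V$ for small $\tau>0$. If not, there are unit vectors $v_\tau$ orthogonal to all of them, with $v_\tau\to v$ along a sequence $\tau\to0$. For $w\in V^H$, the polynomial
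\[
\xi\longmapsto\sum_{j\le a}\frac{\tau^j}{j!}\langle\xi^jw,v_\tau\rangle
\]
is $O(\tau^{a+1})$ at every $\xi_i$. All its coefficients are then $O(\tau^{a+1})$, so $\langle\xi^jw,v\rangle=0$ for all $\xi$ and all $j\le a$. These powers $\xi^j$ span $\cU_a$, which contradicts \eqref{eq:noether}.

Hence the tuples $(g_i)$ with $\sum_ig_iV^H\ne V$ form a proper analytic subset of the connected manifold $G^{N_*}$, and so a null set. There are countably many $V$. For almost every tuple, the fields with poses $g_iH$ therefore contain every isotypic component of $L^2(X)$.

\medskip\noindent\textbf{3) Case (iii), upper bound.}
By Lemma~\ref{lem:random}, Lemma~\ref{lem:growth}(b) and \eqref{eq:sobolev},
\begin{equation}\label{eq:upper}
\EE\norm{r_N}^2\lesssim\sup_{t\ge1}\bigl(t^{-2s}\exp(-cNt^{-\kappa})\bigr)\norm f_s^2\lesssim N^{-2s/\kappa}\norm f_s^2 .
\end{equation}

\noindent\textbf{4) Case (iii), lower bound.}
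Fix $\gamma\in\Lambda_K$ with $\kappa(\gamma)=\kappa\ge1$. Fix an invariant open set $G/K\times B$ and a nonzero $\chi\in C_c^\infty(B)$. For a large integer $R$, choose one copy of $V_{j\gamma}$ in $L^2(G/K)$ for each $j$ with $R\le j\le2R$, and put
\[
\cV=\Bigl(\bigoplus_{j=R}^{2R}V_{j\gamma}\Bigr)\otimes\chi\ \subset L^2(X).
\]
These copies consist of Laplace eigenfunctions on $G/K$ with eigenvalues $O(R^2)$. Hence $\norm f_s\lesssim R^s\norm f$ on $\cV$. Moreover,
\[
\dim\cV^H\ge R,\qquad\dim\cV\gtrsim R^\kappa\dim\cV^H,\qquad\log\dim\cV\lesssim\log R .
\]

The orthogonal projection onto $\cV$ commutes with $G$. It therefore maps a field with poses $g_iH$ into $\sum_ig_i\cV^H$. In a real orthonormal basis of $\cV$, this sum is the range of a matrix with $D=2\dim\cV$ rows and $D'=2N\dim\cV^H$ columns. Since $V_{j\gamma}\subset V_\gamma^{\otimes j}$, its entries are polynomials of degree at most $2R$ in $q=O(N)$ real variables, namely the real and imaginary parts of the entries of the $g_i$ on $V_\gamma$.

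Let $N\le cR^\kappa$ with $c$ small. Then $D'\le\eta D$. Also $q\log(2RD)\lesssim R^\kappa\log R=o(D)$, because $D\gtrsim R^{\kappa+1}$. Lemma~\ref{lem:signs} gives $f\in\cV$ with $\norm f=1$ at distance at least $\sqrt\eta$ from $\cA_N$. Thus $E_N\gtrsim R^{-s}$. Take $R=\lceil CN^{1/\kappa}\rceil$ with $C$ large. \qed

\subsection{Proof of Theorem~\ref{thm:count}}\label{app:count}

Let $\gamma\in\Lambda_K$. We first show that the inclusion $\KK_\gamma\subseteq\CC(\cF_\gamma)^H$ is an equality. Let $z$ be a nonconstant invariant rational function. Its polar divisor is $H$-stable, and a positive multiple of it is the divisor of a section $u\in V_\mu$. So $u$ is an eigenvector of $H$, with some character $\chi$.

The normalizer of $H$ is compact, so it moves $\chi$ through finitely many characters. For each of them, take a translate of $u$ with that character, using $u$ itself for $\chi$. The product of these translates has a character fixed by the normalizer. By (S2), the differential of this character is zero, so the character has finite order. A power $w$ of the product thus lies in $V_{a\mu}^H$ for some $a$, and it is divisible by $u$. Then $zw$ has no poles, so $zw\in V_{a\mu}^H$ as well.

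For large $n$, the weight $n\gamma-a\mu$ is dominant, because $\mu$ is orthogonal to every root orthogonal to $\gamma$. By (S1) there is a nonzero $w'\in V_{n\gamma-a\mu}^H$. Hence $z=(zww')/(ww')\in\KK_\gamma$.

By Rosenlicht's theorem, $\kappa(\gamma)=b(\gamma)-t(\gamma)$ is now the largest dimension of an $H_\CC$-orbit in $\cF_\gamma$. Let $\sigma$ be the sum of the generators of $\Lambda_K$. Every root orthogonal to $\sigma$ is orthogonal to $\gamma$, so there is an equivariant surjection $\cF_\sigma\to\cF_\gamma$. Therefore $\kappa(\gamma)\le\kappa(\sigma)=\delta$ by Lemma~\ref{lem:growth}(c). \qed

\section{Proof for the Euclidean Group}\label{app:euclid}

We prove Theorem~\ref{thm:euclid}. Here $H=SO(n-k)$ fixes the origin and the first $k$ coordinate axes. Put $d=nm$ and $\delta=\delta(n-k,m)$, so that $1\le\delta<d$.

\subsection{The Obstruction}

Suppose that \eqref{eq:threshold} fails, so that $m\ge k+2$ and $n\ge2k+3$. Let $T_a$ and $J_{ab}$ be the vector fields on $X$ that generate simultaneous translations and rotations. Consider the Pauli--Lubanski operator $\Pi=T\wedge J^{\wedge(k+1)}$. Its components are the antisymmetrizations of
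\[
T_{a_0}J_{a_1b_1}\cdots J_{a_{k+1}b_{k+1}}
\]
over $2k+3$ distinct indices.

The factors of each monomial involve disjoint indices, so they commute. One of the $k+1$ pairs avoids $\{1,\dots,k\}$, and the corresponding factor lies in $\mathfrak h$. Thus $\Pi$ annihilates all $H$-invariant distributions. Rotations mix the components of $\Pi$ linearly. A translation by $t$ changes $J$ by $\pm t\wedge T$, which leaves $\Pi$ unchanged because $T\wedge T=0$. Hence $\Pi$ annihilates the invariants of every conjugate of $H$, and so all of $\cA_N$.

Up to a constant, the principal symbol of $\Pi$ is $(\sum_j\xi_j)\wedge(\sum_jx_j\wedge\xi_j)^{\wedge(k+1)}$. It is nonzero when $(x_j,\xi_j)=(e_{2j-1},e_{2j})$ for $j\le k+1$, $\xi_{k+2}=e_{2k+3}$, and all other arguments vanish. The coefficients are polynomials, so some component $\Pi_0$ is nonzero on $\Omega$. Choose $\psi\in C_c^\infty(\Omega)$ with $\Pi_0^*\psi\ne0$. This function is orthogonal to every $\cA_N$, so $M$ is not universal.

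\subsection{The Upper Bound}

Assume \eqref{eq:threshold}. We use the coordinates $x=x_1$ and $y=(x_2-x_1,\dots,x_m-x_1)\in Y:=(\RR^n)^{m-1}$. Let $B$ be the unit ball of $\RR^n$. After rescaling and multiplying by a fixed cutoff, we may assume that $\Omega$ and the support of the target lie in a fixed compact subset of $B\times Y$.

For a subspace $W\subset\RR^n$ of dimension $k+1$, let $x_W$ be the projection of $x$ onto $W$. Let $C_W$ be the conditional expectation on $L^2(B)$ given $x_W$, and let $Q_W$ be the average over $SO(W^\perp)$ on $L^2(Y)$. Then $P_W=C_W\otimes Q_W$ is an orthogonal projection on $L^2(B\times Y)$.

\medskip\noindent\textbf{1) The range of $P_W$ costs one latent.}
Continuous functions $\phi(x_W,y)$ that are $SO(W^\perp)$-invariant in $y$ are dense in this range. Fix such a function and a unit vector $u\in W$, and put $W'=W\cap u^\perp$. Consider a pose with position $-\tau u$ whose frame spans $W'$. Let $w$ be the projection of $x+\tau u$ onto $W'^\perp$, and choose $S\in SO(W'^\perp)$ with $Sw=|w|u$. Define, for $w\neq0$,
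\[
\phi_\tau(x,y)=\phi\bigl(x_{W'}+(|w|-\tau)u,\ Sy\bigr).
\]
Two choices of $S$ differ by an element of $SO(W^\perp)$, so $\phi_\tau$ is well defined. The stabilizer of the pose acts by $(w,y)\mapsto(hw,hy)$ with $h\in SO(W'^\perp)$, and it leaves $\phi_\tau$ unchanged. So $\phi_\tau\in\cA_1$.

As $\tau\to\infty$, we have $|w|-\tau\to u\cdot x$ and can take $S\to I$, both uniformly on $\Omega$. Thus $\phi_\tau\to\phi$ in $L^2(\Omega)$. A sum of $N$ functions from the ranges of such projections therefore lies in the closure of $\cA_N$.

\medskip\noindent\textbf{2) Invariant blocks.}
The operator $C_W$ is self-adjoint. It maps polynomials to polynomials without raising the degree, since it averages over balls of radius $(1-|x_W|^2)^{1/2}$. So it preserves each $\cP_j$. Hence $P_W$ preserves the blocks $\cP_j\otimes L^2(Y)^\mu$, where $\mu$ labels an $SO(n)$-isotypic component.

The space $\cP_j$ is the eigenspace of $-\nabla\cdot(I-xx^\top)\nabla$ with eigenvalue $j(j+n)$. As in \eqref{eq:sobolev}, the block components of the target $f$ therefore satisfy
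\begin{equation}\label{eq:blocks}
\sum_{j,\mu}(1+j+|\mu|)^{2s}\norm{f^{j,\mu}}^2\lesssim\norm f_s^2 .
\end{equation}

\noindent\textbf{3) A lower bound on each block.}
We claim that, for uniformly random $W$ and $f\in\cP_j\otimes L^2(Y)^\mu$,
\begin{equation}\label{eq:coercive}
\EE_W\norm{P_Wf}^2\gtrsim(1+j+|\mu|)^{-\delta}\norm f^2 .
\end{equation}
Let $\Psi(u)=\int_Bf(x,\cdot)\,U_{j,u}(x)\,dx$, and define $\Psi_W$ in the same way from $P_Wf$. Both are polynomials in $u$ of degree at most $j$ with values in $L^2(Y)^\mu$. For $u\in W$, the function $U_{j,u}$ depends only on $x_W$, so $\Psi_W(u)=Q_W\Psi(u)$.

For a polynomial $\Phi$ of degree at most $j$ on $S^a$, with values in a Hilbert space, the trace and Bernstein inequalities give
\[
\norm\Phi_{L^2(S^{a-1})}^2\lesssim\norm\Phi_{L^2(S^a)}\bigl(\norm\Phi_{L^2(S^a)}+\norm{\nabla\Phi}_{L^2(S^a)}\bigr)\lesssim(1+j)\norm\Phi_{L^2(S^a)}^2 .
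\]
Apply this $n-1-k$ times to pass from $S^{n-1}$ to the unit sphere of $W$. With (F4), we obtain
\begin{equation}\label{eq:trace}
\norm{P_Wf}^2\asymp(1+j)^{n-1}\,\EE_{u\in S^{n-1}}\norm{\Psi_W(u)}^2\gtrsim(1+j)^k\,\EE_{u\in S^{n-1}\cap W}\norm{Q_W\Psi(u)}^2 .
\end{equation}

Now average over $W$. The vector $u$ becomes uniform on $S^{n-1}$, and given $u$, the space $W\cap u^\perp$ is a uniform $k$-plane in $u^\perp$. Put $\delta'=\delta(n-k-1,m-1)$. Then
\begin{equation}\label{eq:fibre}
\EE_{W\ni u}\norm{Q_Wv}^2\gtrsim(1+|\mu|)^{-\delta'}\norm v^2\qquad(v\in L^2(Y)^\mu).
\end{equation}
This is trivial if $m=1$ or $k=n-2$, since $Q_W$ is then the identity. Otherwise $1\le k\le n-3$ by \eqref{eq:threshold}, and $Q_W$ is the projection $P_p$ for the group $SO(u^\perp)$ and the pose space $\mathrm{St}_{k,n-1}$. Consider an $SO(u^\perp)$-type $\nu$ in $L^2(Y)^\mu$. By interlacing, $|\nu|\le|\mu|$. Polar coordinates in $u^\perp$ show that $\nu$ occurs in $L^2((S^{n-2})^{m-1})$. Condition \eqref{eq:threshold} is exactly the threshold of Corollary~\ref{cor:sphere} for this space. So $N_\nu\lesssim(1+|\mu|)^{\delta'}$ by Lemma~\ref{lem:growth}(b). Since $\EE_{W\ni u}Q_W=1/N_\nu$ on type $\nu$, this proves \eqref{eq:fibre}.

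Combining \eqref{eq:trace}, \eqref{eq:fibre} and (F4) gives
\[
\EE_W\norm{P_Wf}^2\gtrsim(1+j)^{-(n-k-1)}(1+|\mu|)^{-\delta'}\norm f^2 .
\]
As $\delta=(n-k-1)+\delta'$, this proves \eqref{eq:coercive}.

\medskip\noindent\textbf{4) Iteration.}
Run the iteration of Lemma~\ref{lem:random} with independent projections $P_{W_1},\dots,P_{W_N}$. By \eqref{eq:coercive}, each step multiplies the expected squared residual in block $(j,\mu)$ by at most $1-c(1+j+|\mu|)^{-\delta}$. By \eqref{eq:blocks} and the computation \eqref{eq:upper}, we get $\EE\norm{r_N}^2\lesssim N^{-2s/\delta}\norm f_s^2$. Step 1 now gives $E_N\lesssim N^{-s/\delta}$, and with it universality.

\subsection{The Lower Bound}

The domain $\Omega$ is not invariant, so we use test functions built from a radial kernel.

\medskip\noindent\textbf{1) The test space.}
Let $\Omega$ contain the closed ball of radius $2\varepsilon$ around $x_0\in\RR^d$. Fix a real radial $\beta\in C_c^\infty(\RR^d)$ with integral one, supported in the ball of radius $\varepsilon$. For a large integer $R$, define $\psi$ by $\widehat\psi(\xi)=\widehat\beta(\xi/R)^{2R}$, as in Ehrenpreis's construction of cutoff functions. Then $\psi$ is radial and supported in the ball of radius $2\varepsilon$. Put
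\[
\cV=\{(Q(\partial)\psi)(\,\cdot-x_0)\mid Q\text{ a polynomial of degree at most }R\}\subset C_c^\infty(\Omega).
\]
Then $\dim\cV\asymp R^d$.

We show that $\norm f_s\lesssim R^s\norm f$ on $\cV$. The function $\omega(\zeta)=|\widehat f(R\zeta)|$ equals $|Q(\zeta)|\,|\widehat\beta(\zeta)|^{2R}$ for some polynomial $Q$ of degree at most $R$. Fix a cube $I$ around the origin on which $|\widehat\beta|\ge1/2$. Expanding $Q$ in Legendre polynomials on $I$ gives
\[
|Q(\zeta)|\le\bigl(C(1+|\zeta|)\bigr)^R\norm Q_{L^2(I)}\le\bigl(4C(1+|\zeta|)\bigr)^R\norm\omega .
\]
Since $|\widehat\beta(\zeta)|\lesssim(1+|\zeta|)^{-1}$, it follows that $\omega(\zeta)\le(C'/(1+|\zeta|))^R\norm\omega$. For $R\ge s+d$, splitting at $|\zeta|=C'$ gives $\int(1+|\zeta|)^{2s}\omega^2\lesssim\norm\omega^2$, which is the claim.

\medskip\noindent\textbf{2) The projection of one term.}
Let $\phi$ be invariant under $G_p$, where $p=gH$. Its orthogonal projection onto $\cV$ is a fixed linear function of the derivatives of $\psi*\phi$ at $x_0$ of order at most $R$. The function $\psi*\phi$ is smooth. It is $G_p$-invariant, because $\psi$ is radial and $G$ acts by isometries of $\RR^d$.

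By (F3), this function has the form $x\mapsto w(\theta(g^{-1}\cdot x))$, where $\theta$ lists generators of the $H$-invariant polynomials. Replacing $w$ by its Taylor polynomial of order $R$ at $\theta(g^{-1}\cdot x_0)$ leaves the relevant derivatives unchanged. They are therefore the derivatives of $Q(g^{-1}\cdot x)$ for some $H$-invariant polynomial $Q$ of degree at most $CR$. These polynomials form a space of dimension $O(R^{d-\delta})$, because the algebra of invariants has Krull dimension $d-\delta$.

\medskip\noindent\textbf{3) Counting.}
The projection onto $\cV$ of a field with poses $g_iH$ thus lies in the range of a real matrix with $D\asymp R^d$ rows and $D'\lesssim NR^{d-\delta}$ columns. Its entries are polynomials of degree $\ell=O(R)$ in the $q=O(N)$ entries of the $g_i^{-1}$. If $N\le cR^\delta$ with $c$ small, then $D'\le\eta D$, and $q\log(\ell D)\lesssim R^\delta\log R=o(D)$. Lemma~\ref{lem:signs} and Step 1 give $E_N\gtrsim R^{-s}$. Taking $R=\lceil CN^{1/\delta}\rceil$ with $C$ large completes the proof. \qed

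\end{document}
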